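# A Short Proof of the Perturbation Bound for the Revised Modified Cholesky Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The revised modified Cholesky algorithm of Schnabel and Eskow factors $A+E$, where $A$ is symmetric and $E$ is a nonnegative diagonal matrix. Its main theoretical guarantee, in exact arithmetic, is a bound on $\|E\|_\infty$ that is linear in the dimension. The published proof combines a contraction lemma for Gerschgorin intervals with an element growth theorem. This paper gives a short, self-contained proof that follows a single number: the infinity norm of $\gamma I-A_j$, where $A_j$ is the matrix still to be factored and $\gamma=\max_i|A_{ii}|$. One identity for this shifted matrix controls both phases of the algorithm, under any symmetric pivoting rule. The bound on $\|E\|_\infty$ in terms of Gerschgorin bounds is obtained with its published constants. An accompanying estimate in the published theorem is false as printed, because it omits a term $\mu\gamma$, where $\mu$ is the lookahead tolerance. We prove the corrected estimate and show that it is attained.

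## 1 Introduction

A Newton-type optimization method that meets an indefinite Hessian $A\in R^{n\times n}$ often replaces it by a positive definite matrix $A+E$. A modified Cholesky factorization chooses $E$ while the elimination is in progress. Two guarantees are wanted: $E$ should vanish when $A$ is safely positive definite, and $\|E\|$ should obey a moderate *a priori* bound otherwise. Throughout, $\|\cdot\|$ is the infinity norm, the largest absolute row sum.

The method of Gill and Murray [3], refined by Gill, Murray and Wright [4], has a bound that is quadratic in $n$. Schnabel and Eskow obtained a linear bound in [6] (referred to below as SE90). In [7] (referred to as SE99) they revised their algorithm and carried the bound over as their Theorem 5.2, which is the subject of this paper. Fang and O'Leary [2] catalog these methods and give further variants with linear bounds, and McSweeney [5] provides a later survey.

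We prove the theorem by applying the elimination formula to $\gamma I-A_j$. Written as a sum, the formula shows that the first phase adds positive semidefinite terms. Written as a product, it shows that the second phase cannot increase the norm. Every quantity used to choose $E$ is then bounded by that norm. The proof needs only elementary properties of norms and semidefinite matrices, and it uses no result of SE90 or SE99.

Our statement differs from the published one in a single inequality. Estimate (5.6) of SE99 cannot be proved as printed, since a $3\times3$ matrix violates it. We prove it with the missing term $\mu\gamma$ added, and show that no smaller term will do. The other assertions are unchanged.

Section 2 fixes notation and describes the earlier analysis. Section 3 motivates the shift by $\gamma I$, and Section 4 states the algorithm. Section 5 contains the whole proof. Section 6 shows that the correction is necessary and sharp.

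## 2 Brief Background on the Factorization and Its Analysis

Let $A\in R^{n\times n}$ be symmetric, and put

$$\gamma=\max_i|A_{ii}|,\qquad \xi=\max_{i\ne l}|A_{il}|,$$

with $\xi=0$ if $n=1$. Arithmetic is exact. We assume $\gamma>0$, since otherwise the pseudo-code of SE99 accepts a zero pivot. The case $\gamma=0$ is treated at the end of Section 5.

Start from $A_1=A$. At stage $j$, after a symmetric permutation, write the remaining matrix as

$$A_j=\begin{bmatrix}\alpha_j&a_j^T\\ a_j&\hat A_j\end{bmatrix}.$$

The algorithm selects $\delta_j\ge0$ and sets

$$p_j=\alpha_j+\delta_j,\qquad A_{j+1}=\hat A_j-\frac{a_ja_j^T}{p_j}. \tag{2.1}$$

Column $j$ of $L$ has $\sqrt{p_j}$ on the diagonal and $a_j/\sqrt{p_j}$ below it. Up to the accumulated permutation, $LL^T=A+E$ with $E=\mathrm{diag}(\delta_1,\dots,\delta_n)$.

Phase 1 consists of $k$ stages with $\delta_j=0$. If $k<n$, Phase 2 treats the matrix $A_{k+1}$, of order $m=n-k$. The bound is expressed through the lower Gerschgorin bounds $g_i$ of this matrix:

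$$g_i=(A_{k+1})_{ii}-\sum_{l\ne i}|(A_{k+1})_{il}|,\qquad G=\max_i(-g_i). \tag{2.2}$$

The number $G$ is called Gersch in SE99. It may be negative.

The proof in SE99 rests on four results of SE90. Lemma 5.1.1 and Theorem 5.1.2 there give the contraction of the Gerschgorin intervals in Phase 2 and the resulting bound on $\delta_j$. Theorem 5.2.1, adapted as Theorem 5.1 of SE99, bounds the diagonal and off-diagonal elements left by Phase 1. Theorem 5.3.2 gives the final bound, which also covers the special rule for the last $2\times2$ submatrix.

Two ideas below come from earlier work. The use of semidefiniteness to control Phase 1 is due to Schnabel and Eskow. The principle that a dominant pivot does not increase absolute row or column sums goes back to Wilkinson's analysis of diagonally dominant matrices [8]; see also Carlson and Markham [1]. Our Phase 2 inequality is a shifted form of that principle, and it is weaker than the contraction of the individual intervals. The simplification is that, with the shift $\gamma$, this weaker inequality suffices for all of Phase 2, including its special last step.

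Our description of SE90 follows the account in SE99. We have not compared our estimates with the full texts of [2] and [5], and we claim no priority for noticing the missing term.

## 3 Motivating Example for the Shift

The bound to be proved is

$$\|E\|\le G+\frac{2\tau}{1-\tau}(G+\gamma), \tag{3.1}$$

where $\tau$ is a tolerance of the algorithm. To see what $G+\gamma$ measures, take

$$A=\begin{bmatrix}1&2\\2&1\end{bmatrix}.$$

The algorithm of Section 4 enters Phase 2 at once, with $\gamma=G=1$. The eigenvalues are $-1$ and $3$, and the algorithm adds $1+4\tau/(1-\tau)$ to each diagonal element. Thus (3.1) holds with equality.

The two eigenvalues are the endpoints of the interval with center $\gamma$ and radius $\|\gamma I-A\|=2=G+\gamma$. The first term of (3.1) is the negative of the left endpoint, and the second is $\tau/(1-\tau)$ times the length. This suggests following the radius $\|\gamma I-A_j\|$ while keeping the center fixed. We shall see that the radius always equals $G+\gamma$ when Phase 2 begins, and does not increase up to the last step.

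## 4 The Factorization Algorithm

The parameters satisfy $0<\bar\tau\le\tau<1$ and $0<\mu\le1$. SE99 suggests $\tau=\epsilon^{1/3}$, $\bar\tau=\epsilon^{2/3}$ and $\mu=0.1$, where $\epsilon$ is the machine precision.

**Algorithm 4.1 (Schnabel and Eskow)**

*Phase 1.* For $j=1,\dots,n$, choose a pivot and check, in this order,

$$\alpha_j\ge\bar\tau\gamma,\qquad \min_i(\hat A_j)_{ii}\ge-\mu\alpha_j,\qquad \min_i\Big(\hat A_j-\frac{a_ja_j^T}{\alpha_j}\Big)_{ii}\ge-\mu\gamma. \tag{4.1}$$

The last two tests are vacuous for $j=n$. If all three hold, perform stage $j$ with $\delta_j=0$. At the first failure, set $k=j-1$ and go to Phase 2. If there is no failure, stop with $k=n$.

*Phase 2.* If $k=n-1$, use

$$\delta_n=-\alpha_n+\max\Big\{\frac{\tau(-\alpha_n)}{1-\tau},\ \bar\tau\gamma\Big\}. \tag{4.2}$$

Otherwise, for $j=k+1,\dots,n-2$, choose a pivot and use

$$\delta_j=\max\big\{\delta_{j-1},\ -\alpha_j+\max\{\|a_j\|_1,\ \bar\tau\gamma\}\big\}, \tag{4.3}$$

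starting from $\delta_k=0$ (also when $k=0$). Then let $\lambda_{lo}\le\lambda_{hi}$ be the eigenvalues of $A_{n-1}$, and use

$$\delta_{n-1}=\delta_n=\max\Big\{\delta_{n-2},\ -\lambda_{lo}+\max\Big\{\frac{\tau(\lambda_{hi}-\lambda_{lo})}{1-\tau},\ \bar\tau\gamma\Big\}\Big\}. \tag{4.4}$$

SE99 pivots on the largest diagonal element in Phase 1 and on estimates of the lower Gerschgorin bounds in Phase 2. We allow any rule, including no pivoting. Symmetric permutations do not change norms, eigenvalues or $G$.

All the $\delta_j$ are nonnegative; for (4.2), note that only the first test in (4.1) can fail when $j=n$. The pivots of Phase 1 and (4.3), and the eigenvalues of the modified last block, are at least $\bar\tau\gamma$. Hence every $p_j$ is positive and $A+E$ is positive definite.

## 5 Upper Bound on $\|E\|$

Put $B_j=\gamma I-A_j$ and $\hat B_j=\gamma I-\hat A_j$. Then (2.1) becomes

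$$B_j=\begin{bmatrix}\gamma-\alpha_j&-a_j^T\\-a_j&\hat B_j\end{bmatrix},\qquad
B_{j+1}=\hat B_j+\frac{a_ja_j^T}{p_j}
=\begin{bmatrix}-a_j&\hat B_j\end{bmatrix}\begin{bmatrix}-a_j^T/p_j\\ I\end{bmatrix}. \tag{5.1}$$

We use the sum in Phase 1 and the product in Phase 2.

**Theorem 5.1** *Suppose that Algorithm 4.1 enters Phase 2. Let $N=\|B_{k+1}\|$, let $m=n-k$, and let $s$ be the smallest diagonal element of $A_{k+1}$. Then*

$$G+\gamma=N\le m(\gamma-s)+(m-1)\xi, \tag{5.2}$$

*and $\|B_j\|\le N$ for $k+1\le j\le n-1$.*

**Proof.** Let $F$ be the principal submatrix of $A$ on the $m$ remaining indices, with its diagonal replaced by zero. By the sum in (5.1), $Q=B_{k+1}+F$ equals the nonnegative diagonal matrix $\mathrm{diag}(\gamma-A_{ii})$ plus $k$ positive semidefinite terms. So $Q$ is positive semidefinite.

The diagonal of $B_{k+1}$ is that of $Q$, and is therefore nonnegative. Hence the $i$th absolute row sum of $B_{k+1}$ is $\gamma-g_i$, and $N=G+\gamma$. No element of $Q$ exceeds in magnitude its largest diagonal element, $\gamma-s$. Thus $N\le\|Q\|+\|F\|\le m(\gamma-s)+(m-1)\xi$.

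For $k+1\le j\le n-2$, rule (4.3) gives $p_j\ge\|a_j\|_1$, so the second factor of the product in (5.1) has norm $1$. The first factor consists of rows of $B_j$. Therefore $\|B_{j+1}\|\le\|B_j\|$. □

The main theorem now follows by reading the rules (4.2)–(4.4) against $N$.

**Theorem 5.2** *Let $A\in R^{n\times n}$ be symmetric with $\gamma>0$, and apply Algorithm 4.1 with any pivoting rule. If $A$ is positive definite and its unmodified Cholesky factorization, under the Phase 1 pivoting rule, has $L_{jj}^2\ge\bar\tau\gamma$ for all $j$, then $E=0$. For general $A$, either $k=n$ and $E=0$, or $E$ is a nonnegative diagonal matrix with*

$$\|E\|\le G+\frac{2\tau}{1-\tau}(G+\gamma). \tag{5.3}$$

*Here $G\le\gamma+(n-1)\xi$ if $k=0$, while for $1\le k\le n-1$,*

$$G\le(n-k-1)\big((1+\mu)\gamma+\xi\big)+\mu\gamma. \tag{5.4}$$

**Proof.** If $A_j$ is positive definite and $\alpha_j\ge\bar\tau\gamma$, then all the tests (4.1) hold, because $\hat A_j$ and the Schur complement $\hat A_j-a_ja_j^T/\alpha_j$ are positive definite. By induction this proves the first assertion.

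Now let $k<n$ and put $\eta=2\tau N/(1-\tau)$. The same observation shows that $A_{k+1}$ has an eigenvalue below $\bar\tau\gamma$, since otherwise stage $k+1$ would have passed the tests. The norm $N$ bounds the eigenvalues of $B_{k+1}$, so $G+\gamma=N\ge(1-\bar\tau)\gamma$. As $\bar\tau\le\tau$, this gives

$$-G\le\bar\tau\gamma\le\eta. \tag{5.5}$$

In particular $\delta_k=0\le G+\eta$. To prove (5.3), it remains to bound each new candidate in (4.2)–(4.4) by $G+\eta$.

In (4.3), the first row of $B_j$ gives $\gamma-\alpha_j+\|a_j\|_1\le N$. The candidate is thus at most

$$-\alpha_j+\|a_j\|_1+\bar\tau\gamma\le G+\eta.$$

In (4.4), $\|B_{n-1}\|\le N$ places both eigenvalues in $[\gamma-N,\gamma+N]$, so $-\lambda_{lo}\le G$ and $\lambda_{hi}-\lambda_{lo}\le2N$. In (4.2), $-\alpha_n=G\le2N$. In both cases the candidate is at most $G+\max\{\eta,\bar\tau\gamma\}=G+\eta$. This proves (5.3).

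For $k=0$, the bound on $G$ is immediate from (2.2). For $k\ge1$, the last test in (4.1) at stage $k$ gives $s\ge-\mu\gamma$, and (5.2) yields (5.4). □

Three remarks complete the comparison with SE99.

1. Estimate (5.6) of SE99 is (5.4) without the final term $\mu\gamma$. By (5.2), $G\le(m-1)(\gamma+\xi)-ms$. The printed estimate therefore does hold when $s\ge-\mu\gamma(m-1)/m$, and in particular when $A_{k+1}$ has a nonnegative diagonal.

2. The hypothesis $L_{jj}^2\ge\bar\tau\gamma$ must refer to the unmodified pivots, as we have made explicit. For $A=\mathrm{diag}(1,\bar\tau/2)$, the modified pivots satisfy it although $E\ne0$.

3. If $\gamma=0$, let the algorithm start in Phase 2. A pivot $p_j$ can then vanish only if $a_j=0$, in which case the quotients are read as zero. The proof of Theorem 5.1 is unchanged, and (5.5) is trivial because $G=N\ge0$. So (5.3) and the bound for $k=0$ still hold, although $L$ may be singular.

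## 6 Sharpness Results

Section 3 gave a case of equality in (5.3). We now show that (5.4) is attained for every $n$ and every $1\le k\le n-1$.

Let $m=n-k$ and $1<b\le\sqrt{1+\mu}$. Let $W$ be the matrix of order $m+1$ with diagonal elements $1$ and off-diagonal elements $-b$, and take

$$A=\begin{bmatrix}I_{k-1}&0\\0&W\end{bmatrix},\qquad \gamma=1,\quad \xi=b.$$

Use the pivoting rule of SE99, with ties resolved in favor of the lowest index. The first $k$ stages pass the tests (4.1). They leave a matrix $A_{k+1}$ with diagonal elements $1-b^2<0$ and off-diagonal elements $-(b^2+b)$. Phase 2 therefore starts here, with

$$G=(m-1)(b^2+b)+(b^2-1). \tag{6.1}$$

For $b=\sqrt{1+\mu}$, this is exactly the right side of (5.4).

The extra term also matters for $E$ itself. In this example the vector of ones is an eigenvector of $A_{k+1}$ with eigenvalue $-G$. Since $A_{k+1}+\mathrm{diag}(\delta_{k+1},\dots,\delta_n)$ is positive definite, $\|E\|>G$.

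For a numerical instance, take $n=3$, $k=1$, $\mu=0.1$ and $b=1.04$:

$$A=\begin{bmatrix}1&-1.04&-1.04\\-1.04&1&-1.04\\-1.04&-1.04&1\end{bmatrix},\qquad
A_2=\begin{bmatrix}-0.0816&-2.1216\\-2.1216&-0.0816\end{bmatrix}.$$

No test holds with equality, and by symmetry the choice of pivot is irrelevant. We have $\|E\|>G=2.2032$. The printed estimate would give $G\le2.14$, and hence $\|E\|<2.18$ for every $\tau\le0.005$. The corrected estimate (5.4) gives $G\le2.24$.

In summary, the perturbation bound follows from the identity (5.1): its sum form bounds $\|\gamma I-A_{k+1}\|$, and its product form carries that bound through Phase 2. The one correction to the published statement is independent of $n$, so the linear growth established by Schnabel and Eskow is unaffected.
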